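\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\LARGE\bf Supervisory Control of Discrete Event Systems with Bounds on Small and Large Languages Under Cyber Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sensors and actuators of a discrete event system can be attacked, a supervisor determines two languages. The small language remains available under every attack, and the large language bounds what an attack can cause. For the ALTER attack model, Wang, Shu, and Lin characterized the achievable small languages and left open the range problem, in which required tasks and safety must be ensured together. In this paper, we allow prefix-closed lower and upper bounds on both languages. We give a necessary and sufficient condition for meeting two bounds on the small language and an upper bound on the large language. It contains their theorem and solves the range problem. For regular attack languages and bounds given by deterministic automata, we then classify all combinations of bounds. The range problem is PSPACE-complete. Achieving a given small language is EXPSPACE-complete, and the infimal achievable superlanguage can require doubly exponentially many states. Achieving given small and large languages with one supervisor is undecidable: it is $\Sigma^1_1$-complete, and $\Pi^0_1$-complete for finite attack languages. All hardness results hold with one controllable event and no actuator attacks.
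\end{abstract}

\begin{IEEEkeywords}
Discrete event systems, supervisory control, cyber attacks, range problem, complexity, undecidability.
\end{IEEEkeywords}

\section{Introduction}

A supervisor that reaches its plant through a network cannot fully trust either the readings it receives or the delivery of its commands. It must nevertheless prevent illegal behavior and leave the plant able to do its work. This paper asks when one supervisor can do both for a discrete event system (DES), and how hard it is to find out.

Attacks on both channels have been studied within the supervisory control theory of \cite{RW,LW}. For sensor attacks, \cite{Su} synthesizes supervisors that withstand bounded alterations of readings, and \cite{WTH} adapts observability to several possible adversaries. Detection of sensor and actuator attacks is treated in \cite{CWKL}. For joint attacks, \cite{MML} reduces robust safety to a conventional control problem.

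We work with the ALTER model of Zheng, Shu, and Lin \cite{ZSL}, in which the reading of a transition may be replaced by any string of an attack language. The supervised system is then described by a small language $L_r$ and a large language $L_a$. Three existence theorems are known for a closed specification $K$. By \cite{ZSL}, $L_a=K$ is achievable if and only if $K$ is CA-controllable and CA-observable. Wang, Shu, and Lin \cite[Theorem 2]{WSL} prove that $L_r=K$ is achievable if and only if $K$ is CA-S-controllable and CA-S-observable. Lin, Wang, Chen, and Yin \cite{LWCY} characterize $L_r=L_a=K$ by CA-D-controllability and CA-D-observability and show how to verify these conditions. More recently, a doubly exponential test for CA-observability was given in \cite{ZSL2}.

Each of these theorems concerns a single specification. Usually, however, the required language $K_r$ is smaller than the legal language $K_a$, and one wants $K_r\subseteq L_r$ and $L_a\subseteq K_a$. This {\em range problem} is posed as future work in \cite{WSL}. That paper also shows that a required language without attackable controllable events has an infimal CA-S-controllable and CA-S-observable superlanguage. It does not construct this language or give a test for CA-S-observability. Without attacks these matters are well understood. The range problem is solved through the infimal superlanguage \cite{LW,YL}, this language has singly exponential state complexity \cite{Mas}, and observability can be checked in polynomial time \cite{Tsi}.

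In this paper, we extend the theorem of \cite{WSL} to closed lower and upper bounds on both languages. First, we give an existence condition for two bounds on $L_r$ together with an upper bound on $L_a$. It solves the range problem and has the theorems for $L_r=K$ and $L_r=L_a=K$ as special cases. The remaining results on size and complexity assume regular attack languages and bounds given by deterministic automata. Second, we construct the infimal superlanguage and show that its state complexity is doubly exponential. Third, we prove that the range problem is PSPACE-complete and that CA-S-observability and CA-observability are EXPSPACE-complete. In particular, the test of \cite{ZSL2} cannot be replaced by a singly exponential one unless EXPTIME equals EXPSPACE. Fourth, we show that adding the fourth bound makes the problem undecidable. In fact, no condition that quantifies only over strings and events, as all the conditions above do, can characterize the achievable pairs $(L_r,L_a)$. Table~\ref{tab} lists all 25 cases.

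Several of our tools come from earlier work. The first step follows the least-supervisor argument of conventional range control \cite{LW}, applied to the supervisor of \cite{WSL}. Tracking sets of state estimates is the idea behind the augmented automaton of \cite{ZSL2}. The EXPSPACE lower bound adapts the tiling method used for rewritings of regular expressions \cite{CDLV} and for universal projection \cite{HP}. Machine computations have been encoded in coloring and homomorphism problems for automatic structures \cite{BFM,CM}, and the link between infinite branching and $\Sigma^1_1$ is classical \cite{Har}. The difference here is that each constraint must be the set of attacked observations of one plant string, and hence a concatenation of attack languages.

Section II reviews the model, and Section III states the problem. Section IV derives existence conditions. Section V treats the infimal superlanguage and the decidable cases, and Section VI the undecidable ones. Section VII concludes the paper.

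\section{Discrete Event Systems under Cyber Attacks}

This section fixes the model, which is that of \cite{ZSL,WSL}.

\subsection{Discrete Event Systems}

The plant is a deterministic finite automaton (DFA)
$$G=(Q,\Sigma,\delta,q_0)$$
with a partial transition function and generated language $L(G)$. For an automaton $B$ with marked states, $L_m(B)$ is the language it accepts. A language is {\em closed} if it contains all prefixes of its strings. The event set is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$, and also into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$.

\subsection{Cyber Attacks in Observation Channel}

Let $\Sigma_o^a\subseteq\Sigma_o$ be the attackable observable events. Each transition $tr=(q,\sigma,q')$ with $\sigma\in\Sigma_o^a$ has an attack language $A_{tr}\subseteq\Sigma_o^*$, which we assume throughout to be nonempty. For the other transitions, put $A_{tr}=\{\sigma\}$ if $\sigma\in\Sigma_o$, and $A_{tr}=\{\varepsilon\}$ otherwise. The possible observations of a string in $L(G)$ are
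$$\Phi(\varepsilon)=\{\varepsilon\},\qquad \Phi(s\sigma)=\Phi(s)A_{tr},$$
where $tr$ is the transition taken by $\sigma$ after $s$. This is the map $\Phi^\pi$ of \cite{WSL}. Note that $\Phi(s)\neq\emptyset$. For $L\subseteq L(G)$, let $\Phi(L)=\bigcup_{s\in L}\Phi(s)$.

\subsection{Cyber Attacks in Control Channel}

A supervisor is a map $\cS:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\cS(t)$ for all $t$. Only its values on $\Phi(L(G))$ matter. The attacker can add and remove events of a set $\Sigma_c^a\subseteq\Sigma_c$, so a command $\gamma$ may arrive as any member of
$$\Delta(\gamma)=\{(\gamma-\gamma')\cup\gamma'':\gamma',\gamma''\subseteq\Sigma_c^a\}.$$
We write $\Sigma_s=\Sigma_c-\Sigma_c^a$ for the secure controllable events, and
$$E_\sigma(\cS)=\{t\in\Sigma_o^*:\sigma\in\cS(t)\}.$$
A supervisor is {\em finite-state} if all the sets $E_\sigma(\cS)$ are regular.

\section{Problem Statement}

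The small language $L_r(\cS)$ and the large language $L_a(\cS)$ are sublanguages of $L(G)$ containing $\varepsilon$. A string $s$ of the small language extends by $\sigma$ if $\sigma$ is in every command of $\Delta(\cS(t))$ for every $t\in\Phi(s)$. For the large language, one such $t$ and one such command suffice. Since $\Delta$ can alter exactly the events of $\Sigma_c^a$, we have, for $s\sigma\in L(G)$,
\begin{align}
s\sigma\in L_r(\cS)\Leftrightarrow{}& s\in L_r(\cS)\wedge\big(\sigma\in\Sigma_{uc}\nonumber\\
&\vee(\sigma\in\Sigma_s\wedge\Phi(s)\subseteq E_\sigma(\cS))\big),\label{small}\\
s\sigma\in L_a(\cS)\Leftrightarrow{}& s\in L_a(\cS)\wedge\big(\sigma\notin\Sigma_s\nonumber\\
&\vee\Phi(s)\cap E_\sigma(\cS)\neq\emptyset\big).\label{large}
\end{align}
Thus $L_r(\cS)\subseteq L_a(\cS)$. Both languages depend only on the sets $E_\sigma(\cS)$ with $\sigma\in\Sigma_s$, and we specify supervisors by these sets.

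The next example shows that the two languages cannot be designed separately.

\begin{example}\label{ex1}
Let $L(G)$ be the closure of $\{\alpha\lambda,\beta\lambda,\mu\lambda\}$, with $\Sigma_c=\{\lambda\}$, $\Sigma_c^a=\emptyset$, $\Sigma_o=\{\alpha,\beta,\mu\}$, and
$$\Phi(\alpha)=\{\alpha,\beta\},\ \ \Phi(\beta)=\{\beta,\mu\},\ \ \Phi(\mu)=\{\mu,\alpha\}.$$
Let $K=\{\varepsilon,\alpha,\beta,\mu\}$. Always disabling $\lambda$ gives $L_r(\cS)=K$, and always enabling it gives $L_a(\cS)=L(G)$. To achieve both, $E_\lambda(\cS)$ would have to contain exactly one element of each of the three displayed sets. This is impossible, because a triangle is not 2-colorable.
\end{example}

We therefore consider the following problem.

\textbf{Supervisory Control Problem with Language Bounds under Cyber Attacks (SCP-LB-CA):}
Given $G$, $\Phi$, $\Sigma_c^a$, and nonempty closed languages $K_r,M_r,M_a,K_a\subseteq L(G)$, find a supervisor $\cS$ such that
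$$K_r\subseteq L_r(\cS)\subseteq M_r,\qquad M_a\subseteq L_a(\cS)\subseteq K_a.$$

A lower bound is omitted by setting it to $\{\varepsilon\}$, and an upper bound by setting it to $L(G)$. Each of the two languages may have no bound, only a lower bound, only an upper bound, two equal bounds (``exact''), or two arbitrary bounds (``both''). This gives the 25 cases of Table~\ref{tab}. Listing the small language first, the problem of \cite{WSL} is (exact, none), that of \cite{ZSL} is (none, exact), and the range problem is (lower, upper).

\begin{table*}[t]
\centering
\caption{Deciding solvability of SCP-LB-CA for regular attack languages and bounds given by DFAs (Theorems \ref{thm3} and \ref{thm4})}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
& $L_a$: none & $L_a$: lower & $L_a$: upper & $L_a$: exact & $L_a$: both\\
\hline\hline
$L_r$: none & P & P & P & EXPSPACE & $\Sigma^1_1$\\ \hline
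$L_r$: lower & P & P & PSPACE & EXPSPACE & $\Sigma^1_1$\\ \hline
$L_r$: upper & P & $\Sigma^1_1$ & P & $\Sigma^1_1$ & $\Sigma^1_1$\\ \hline
$L_r$: exact & EXPSPACE & $\Sigma^1_1$ & EXPSPACE & $\Sigma^1_1$ & $\Sigma^1_1$\\ \hline
$L_r$: both & EXPSPACE & $\Sigma^1_1$ & EXPSPACE & $\Sigma^1_1$ & $\Sigma^1_1$\\ \hline
\end{tabular}

\smallskip
Every entry other than P is a completeness result. For finite attack languages, $\Sigma^1_1$ becomes $\Pi^0_1$.
\end{table*}

\section{Problem Solutions}

No regularity is assumed in this section. For a nonempty closed $K\subseteq L(G)$ and $\sigma\in\Sigma$, let
$$R_\sigma(K)=\Phi(\{s:s\sigma\in K\})$$
be the set of observations at which $K$ may need $\sigma$. In this notation, the conditions of \cite{WSL} read as follows. The language $K$ is {\em CA-S-controllable} if
$$K\Sigma_{uc}\cap L(G)\subseteq K\ \wedge\ K\subseteq(\Sigma-\Sigma_c^a)^*.$$
It is {\em CA-S-observable} if, for all $s\in K$ and $s\sigma\in L(G)$,
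$$\Phi(s)\subseteq R_\sigma(K)\Rightarrow s\sigma\in K.$$

To handle several bounds, we attach two languages to $K$.

\begin{definition}
The {\em small hull} $K^\forall$ is the set of strings in $L(G)$ all of whose nonempty prefixes $s\sigma$ satisfy
$$\sigma\in\Sigma_{uc}\vee(\sigma\in\Sigma_s\wedge\Phi(s)\subseteq R_\sigma(K)).$$
The {\em large hull} $K^\exists$ is the set of strings in $L(G)$ all of whose nonempty prefixes $s\sigma$ satisfy
$$\sigma\notin\Sigma_s\vee\Phi(s)\cap R_\sigma(K)\neq\emptyset.$$
\end{definition}

\begin{lemma}\label{lem1}
(a) If $E_\sigma(\cS)\subseteq E_\sigma(\cS')$ for all $\sigma\in\Sigma_s$, then $L_r(\cS)\subseteq L_r(\cS')$ and $L_a(\cS)\subseteq L_a(\cS')$.

(b) A nonempty closed $K\subseteq L(G)$ is contained in $L_r(\cS)$ if and only if $K\subseteq(\Sigma-\Sigma_c^a)^*$ and $R_\sigma(K)\subseteq E_\sigma(\cS)$ for all $\sigma\in\Sigma_s$.
\end{lemma}

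\pf
(a) The right-hand sides of (\ref{small}) and (\ref{large}) are monotone in $E_\sigma(\cS)$, so the claim follows by induction on string length.

(b) Suppose $K\subseteq L_r(\cS)$ and $s\sigma\in K$. By (\ref{small}), $\sigma\notin\Sigma_c^a$, and $\Phi(s)\subseteq E_\sigma(\cS)$ if $\sigma\in\Sigma_s$. As $K$ is closed, both conditions follow. Conversely, assume both conditions, and let $s\sigma\in K$ with $s\in L_r(\cS)$. Either $\sigma\in\Sigma_{uc}$, or $\sigma\in\Sigma_s$ and $\Phi(s)\subseteq R_\sigma(K)\subseteq E_\sigma(\cS)$. Hence $s\sigma\in L_r(\cS)$, and induction gives $K\subseteq L_r(\cS)$.
\epf

Define $\cS_p$ by $E_\sigma(\cS_p)=R_\sigma(K_r)$ for $\sigma\in\Sigma_s$. On these events, it is the state-estimate-based supervisor of \cite{WSL}. We use it whether or not $K_r$ is achievable.

\begin{theorem}\label{thm1}
Let $M_a=\{\varepsilon\}$. Then SCP-LB-CA is solvable if and only if
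\begin{equation}\label{cond}
K_r\subseteq(\Sigma-\Sigma_c^a)^*,\qquad K_r^\forall\subseteq M_r,\qquad K_r^\exists\subseteq K_a.
\end{equation}
In that case $\cS_p$ is a solution, and every solution $\cS$ satisfies
\begin{equation}\label{least}
L_r(\cS_p)=K_r^\forall\subseteq L_r(\cS),\quad L_a(\cS_p)=K_r^\exists\subseteq L_a(\cS).
\end{equation}
\end{theorem}

\pf
Unfolding (\ref{small}) and (\ref{large}) gives $L_r(\cS_p)=K_r^\forall$ and $L_a(\cS_p)=K_r^\exists$.

(IF) The first condition in (\ref{cond}) and Lemma \ref{lem1}(b) give $K_r\subseteq L_r(\cS_p)$. The other two conditions are the upper bounds for $\cS_p$.

(ONLY IF) Let $\cS$ be a solution. Lemma \ref{lem1}(b) gives the first condition and $E_\sigma(\cS_p)\subseteq E_\sigma(\cS)$ for $\sigma\in\Sigma_s$. Lemma \ref{lem1}(a) then gives (\ref{least}), which implies the other two conditions.
\epf

\begin{corollary}\label{cor1}
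(a) The range problem is solvable if and only if $K_r\subseteq(\Sigma-\Sigma_c^a)^*$ and $K_r^\exists\subseteq K_a$.

(b) For $K_r=M_r=K$ and $K_a=L(G)$, condition (\ref{cond}) holds if and only if $K$ is CA-S-controllable and CA-S-observable. Thus Theorem \ref{thm1} contains \cite[Theorem 2]{WSL}.
\end{corollary}

\pf
For (a), take $M_r=L(G)$. For (b), both sides require $K\subseteq(\Sigma-\Sigma_c^a)^*$, so assume this. Then $K\subseteq K^\forall$. Also, for $\sigma\in\Sigma_c^a$ the set $R_\sigma(K)$ is empty and contains no $\Phi(s)$. By considering a shortest string of $K^\forall-K$, we see that $K^\forall\subseteq K$ if and only if, for all $s\in K$ and $s\sigma\in L(G)$,
$$(\sigma\in\Sigma_{uc}\vee\Phi(s)\subseteq R_\sigma(K))\Rightarrow s\sigma\in K.$$
This is $K\Sigma_{uc}\cap L(G)\subseteq K$ together with CA-S-observability.
\epf

The problem $L_r(\cS)=L_a(\cS)=K$ of \cite{LWCY} is the case $K_r=K_a=K$ of part (a).

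If the large language is prescribed exactly, a greatest supervisor plays the role of $\cS_p$. Let
$$V_\sigma=\Phi(\{s\in K_a:s\sigma\in L(G)-K_a\}),$$
and define $\cS_g$ by $E_\sigma(\cS_g)=\Sigma_o^*-V_\sigma$ for $\sigma\in\Sigma_s$. This is the CA-supervisor of \cite{ZSL,ZSL2}.

\begin{proposition}\label{prop1}
Let $M_r=L(G)$ and $M_a=K_a$. Then SCP-LB-CA is solvable if and only if $\cS_g$ is a solution.
\end{proposition}

\pf
Let $\cS$ be a solution. If $s\in K_a$ and $s\sigma\in L(G)-K_a$, then (\ref{large}) gives $\sigma\in\Sigma_s$ and $\Phi(s)\cap E_\sigma(\cS)=\emptyset$. Hence $E_\sigma(\cS)\subseteq E_\sigma(\cS_g)$ for all $\sigma\in\Sigma_s$, and $\cS_g$ meets both lower bounds by Lemma \ref{lem1}(a). A shortest string $s\sigma\in L_a(\cS_g)-K_a$ would have $s\in K_a$, and therefore $\sigma\in\Sigma_s$ and $\Phi(s)\subseteq V_\sigma$. This contradicts (\ref{large}).
\epf

\begin{example}
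In Example \ref{ex1}, let $K_r=K\cup\{\alpha\lambda\}$ and $K_a=K_r\cup\{\beta\lambda\}$. Then $R_\lambda(K_r)=\{\alpha,\beta\}$ and $K_r^\forall=K_r$, so $K_r$ is an achievable small language. The choice $E_\lambda(\cS)=\{\beta\}$ shows that $K_a$ is an achievable large language. Yet $K_r^\exists=L(G)\not\subseteq K_a$, so the range problem has no solution. Under attacks, it is therefore not enough that the infimal superlanguage of $K_r$ be legal.
\end{example}

\section{Infimal Superlanguage and Computational Complexity}

From now on, attack languages are given by finite automata and bounds by DFAs. We abbreviate nondeterministic finite automaton to NFA.

\subsection{Automata for the Hulls}

We assume that the state reached by $s\in L(G)$ determines which of the four bounds contain $s$. This is arranged in polynomial time by taking the product of $G$ with the completed DFAs of the bounds, each transition keeping its attack language.

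As in \cite{ZSL}, replace each transition $tr$ of $G$ by a separate copy of an automaton for $A_{tr}$, attached by $\varepsilon$-moves. Let $G^\diamond$ be the resulting NFA over $\Sigma_o$, and let $N$ be its number of states. The paths from $q_0$ to $q\in Q$ carry exactly the observations of the plant strings that reach $q$. Let $(X,\Sigma_o,\xi,x_0)$ be the complete subset automaton of $G^\diamond$, so that $|X|\leq2^N$.

\begin{lemma}\label{lem2}
The supervisors $\cS_p$ and $\cS_g$ can be implemented with at most $2^N$ states. Their small and large languages are generated by DFAs with at most $|Q|2^{2^N}$ states, in which a transition can be computed in exponential time. The language $K_r^\exists$ is generated by a DFA with at most $|Q|2^N$ states, in which a transition can be computed in polynomial time.
\end{lemma}

\pf
Let $Q_\sigma=\{\delta(q_0,s):s\sigma\in K_r\}$. Then $t\in R_\sigma(K_r)$ if and only if $\xi(x_0,t)$ meets $Q_\sigma$. The same holds for $V_\sigma$ with another subset of $Q$. Hence both supervisors depend only on $\xi(x_0,t)$.

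Following \cite{ZSL2}, let $\cX(s)=\{\xi(x_0,t):t\in\Phi(s)\}$. For either supervisor, $\cX(s)$ determines the tests on $\Phi(s)$ in (\ref{small}) and (\ref{large}). If $\sigma$ takes transition $tr$ after $s$, then
$$\cX(s\sigma)=\{\xi(x,v):x\in\cX(s),\ v\in A_{tr}\}.$$
This set is found by a reachability search in the product of the subset automaton and the automaton for $A_{tr}$. The pairs $(\delta(q_0,s),\cX(s))$ thus serve as states of the required DFAs.

For $K_r^\exists$, it suffices to keep the union $U(s)$ of the members of $\cX(s)$. Indeed, $\Phi(s)$ meets $R_\sigma(K_r)$ if and only if $U(s)$ meets $Q_\sigma$. Moreover, $U(s\sigma)$ consists of the states of $G^\diamond$ reachable from $U(s)$ by a string of $A_{tr}$, and is computable in polynomial time.
\epf

\subsection{Plants with Prescribed Observation Sets}

All our hardness proofs use one construction.

\begin{definition}
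A {\em pattern automaton} $B$ over an alphabet $\Omega$ is a finite directed graph with an initial vertex and a set of marked vertices, in which each edge is labeled by a regular language over $\Omega$ containing a one-letter string. The family $\cF(B)$ consists of the concatenations of the labels along paths from the initial vertex to a marked vertex.
\end{definition}

An NFA $\cN$ without $\varepsilon$-moves is a pattern automaton with singleton labels, and $\cF(\cN)=\{\{t\}:t\in L_m(\cN)\}$.

Given pattern automata $B_1,\dots,B_m$, we build a deterministic plant $G[B_1,\dots,B_m]$ whose observable events are their letters.
\begin{enumerate}
\item From a new initial state $q_0$, a new unobservable event $u_i$ leads to the initial vertex of $B_i$.
\item An edge $e$ with label $A$ becomes two consecutive transitions. The first carries a new unobservable event $u_e$. The second carries a letter of $A$ and has attack language $A$.
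\item From each marked vertex of $B_i$, an unobservable event $\lambda$ leads to a new terminal state $d_i$.
\end{enumerate}
Set $\Sigma_c=\{\lambda\}$ and $\Sigma_c^a=\emptyset$. For $I\subseteq\{1,\dots,m\}$, let $K_I$ be generated by the sub-automaton obtained by deleting the states $d_i$ with $i\notin I$. Let $\cF_I=\bigcup_{i\in I}\cF(B_i)$, and let $I^c$ be the complement of $I$.

\begin{lemma}\label{lem3}
For every supervisor $\cS$ of this plant, with $E=E_\lambda(\cS)$,
\begin{align*}
K_I\subseteq L_r(\cS)&\Leftrightarrow(\forall F\in\cF_I)\ F\subseteq E,\\
L_r(\cS)\subseteq K_I&\Leftrightarrow(\forall F\in\cF_{I^c})\ F\not\subseteq E,\\
K_I\subseteq L_a(\cS)&\Leftrightarrow(\forall F\in\cF_I)\ F\cap E\neq\emptyset,\\
L_a(\cS)\subseteq K_I&\Leftrightarrow(\forall F\in\cF_{I^c})\ F\cap E=\emptyset.
\end{align*}
\end{lemma}

\pf
Plant strings without $\lambda$ are uncontrollable, so they lie in both languages and in every $K_I$. Every other plant string has the form $s\lambda$, where $s$ reaches a marked vertex of some $B_i$. For fixed $i$, the sets $\Phi(s)$ range over $\cF(B_i)$, and $s\lambda\in K_I$ if and only if $i\in I$. Now apply (\ref{small}) and (\ref{large}).
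\epf

Twice we need one more branch. Let the pattern automata be over $\Omega\cup\{\#\}$, where $\#\notin\Omega$, and let $z$ be a nonempty string over $\{\#,\lambda\}$. To {\em add the tail} $z$, let a new unobservable and uncontrollable event lead from $q_0$ to a new state. This state has a self-loop for each letter of $\Omega$, and a chain of new states leaving it spells $z$. No reading on this branch can be altered. Let $K_{\rm tail}$ be generated by the enlarged plant without the last state of the chain. The languages $K_I$ are left as they were, and the first and third equivalences of Lemma \ref{lem3} remain valid.

\subsection{The Infimal Superlanguage}

Let $\inf\mathrm{CACO}(K_r)$ denote the infimal closed, CA-S-controllable and CA-S-observable superlanguage of $K_r$ \cite[Theorem 5]{WSL}.

\begin{theorem}\label{thm2}
Let $K_r\subseteq L(G)\cap(\Sigma-\Sigma_c^a)^*$ be nonempty and closed. Then
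$$\inf\mathrm{CACO}(K_r)=K_r^\forall,$$
and this language is generated by a DFA with at most $|Q|2^{2^N}$ states. For every $n\geq1$, there is an instance with $N=O(n)$ in which every DFA for it has at least $2^{2^n}$ states.
\end{theorem}

\pf
By Corollary \ref{cor1}(b), the superlanguages in question are exactly the small languages containing $K_r$. By Theorem \ref{thm1} with $M_r=K_a=L(G)$, the least of them is $K_r^\forall$. Lemma \ref{lem2} gives the upper bound.

For the lower bound, let $\Omega=\{0,1,\circ,\bullet,\$\}$. Let $B$ be a pattern automaton whose family consists of the sets
$$F=\{\circ,\bullet\}x_1\cdots\{\circ,\bullet\}x_m\,\$\,y,$$
where $m\geq0$ and $x_i,y\in\{0,1\}^n$. It consists of a cycle of length $n+1$ through the initial vertex and a chain of length $n+1$ leaving that vertex, with parallel edges for the two bits.

Let $\cN$ be the following NFA. It accepts every string without $\bullet$. It may also choose an occurrence of $\bullet$, skip some of the bits immediately after it, and store the next bit. It then counts letters modulo $n+1$, and accepts if a bit after $\$$, at a distance divisible by $n+1$ from the stored bit, differs from that bit. Both $B$ and $\cN$ have $O(n)$ vertices and edges.

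A string of $F$ containing $\bullet$ is accepted exactly when some $x_i$ preceded by $\bullet$ differs from $y$. So if $y$ differs from every $x_i$, all of $F$ is accepted. If $y=x_i$, the string with $\bullet$ only before $x_i$ is rejected. Hence
$$F\subseteq L_m(\cN)\Leftrightarrow y\notin\{x_1,\dots,x_m\}.$$

Take $G[\cN,B]$ and $K_r=K_{\{1\}}$, so that $R_\lambda(K_r)=L_m(\cN)$. For $J\subseteq\{0,1\}^n$, let $s_J$ be a plant string that enters $B$ and lists $J$ along the cycle. Let $z_y$ be the continuation that spells $\$y$ and then executes $\lambda$. It does not depend on $J$. We have $s_J\in K_r^\forall$, and $s_Jz_y\in K_r^\forall$ if and only if $y\notin J$. Thus the $2^{2^n}$ strings $s_J$ reach distinct states in any DFA for $K_r^\forall$.
\epf

\subsection{Complexity of the Decidable Cases}

We use the following corridor tiling problem. The input is a finite set $T$ of tiles, relations $C_h,C_v\subseteq T\times T$, tiles $\tau_{in},\tau_{out}$, and $n\geq1$ in unary. The question is whether there is a finite array of tiles with $2^n$ columns whose horizontal neighbors are in $C_h$, whose vertical neighbors are in $C_v$, and whose top left and bottom right entries are $\tau_{in}$ and $\tau_{out}$. This problem is EXPSPACE-hard \cite[Lemma 3.3]{HP}. The next lemma is a variant of the reductions in \cite{CDLV,HP}, in the form needed here.

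\begin{lemma}\label{lem4}
Given a pattern automaton $B$ and an NFA $\cN$, it is EXPSPACE-hard to decide whether some $F\in\cF(B)$ is contained in $L_m(\cN)$. This holds even if each label of $B$ is a single letter or the set $\{\circ,\bullet\}$.
\end{lemma}

\pf
A {\em block} is a string $\tau b_1\cdots b_n$ with $\tau\in T$ and $b_k\in\{0,1\}$. Its address is $\sum_k b_k2^{k-1}$. A {\em row} is a sequence of blocks in which the first block has address $0$, the last block and no other has address $2^n-1$, and consecutive tiles are in $C_h$. Let $W$ consist of the nonempty concatenations of rows with first tile $\tau_{in}$ and last tile $\tau_{out}$. A DFA of polynomial size accepts $W$. It stores the last tile, the position in the block, whether the block begins a row, and whether all its bits so far are $1$.

A {\em defect} of $w\in W$ is a pair of positions of one of two kinds.
\begin{enumerate}
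\item They hold the $k$th bits $b_k,b_k'$ of two consecutive blocks, and $b_k'\neq b_k\oplus(b_1\wedge\cdots\wedge b_{k-1})$. The empty conjunction is $1$.
\item They hold the tiles $\tau,\tau'$ of two blocks with equal addresses in consecutive rows, and $(\tau,\tau')\notin C_v$.
\end{enumerate}
There is no defect of the first kind exactly when the addresses count modulo $2^n$. Each row then has the addresses $0,\dots,2^n-1$ in order. Hence a tiling exists if and only if some $w\in W$ has no defect.

Obtain $B$ from the DFA for $W$ by inserting an edge labeled $\{\circ,\bullet\}$ after each letter. Call a position {\em selected} if it is followed by $\bullet$. Then $\cF(B)=\{F_w:w\in W\}$, where $F_w$ consists of all ways of selecting positions of $w$.

On such strings, each of the following properties is recognized by a DFA of polynomial size. Each includes the requirement that exactly two positions be selected.
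\begin{itemize}
\item $D$: they form a defect of the first kind. The DFA keeps the running conjunction, stores the expected bit at the first selected position, and counts $n+1$ positions.
\item $D'$: they hold tiles in consecutive rows that violate $C_v$. The DFA stores the first tile and checks that exactly one row ends between the two positions.
\item $D_k$, for $1\leq k\leq n$: they hold tiles whose blocks differ in the $k$th bit. The DFA stores that bit of the first block.
\end{itemize}
Let $\cN$ accept if neither $D$ nor $D'$ holds, or if some $D_k$ holds. It is a union of $n+1$ DFAs of polynomial size. A string of $F_w$ is rejected exactly when its selected positions form a defect. Thus $F_w\subseteq L_m(\cN)$ if and only if $w$ has no defect.
\epf

\begin{theorem}\label{thm3}
Let attack languages be given by finite automata and bounds by DFAs.

(a) The seven cases of SCP-LB-CA with no upper bound or no lower bound are decidable in polynomial time.

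(b) The range problem is PSPACE-complete.

(c) The six cases marked EXPSPACE in Table \ref{tab} are EXPSPACE-complete. So are the problems of deciding CA-S-observability and CA-observability.

Hardness holds with one controllable event and $\Sigma_c^a=\emptyset$. In (b) it needs no sensor attacks, and in (c) only the replacement of one fixed event by another on some transitions.
\end{theorem}

\pf
(a) By Lemma \ref{lem1}(a), with no upper bound it suffices to test the supervisor that enables every event. Its languages are $L(G)\cap(\Sigma-\Sigma_c^a)^*$ and $L(G)$. With no lower bound, it suffices to test the one that disables every controllable event. Its languages are $L(G)\cap\Sigma_{uc}^*$ and $L(G)\cap(\Sigma-\Sigma_s)^*$. All tests are inclusions between DFAs of polynomial size.

(b) By Corollary \ref{cor1}(a), the only nontrivial test is $K_r^\exists\subseteq K_a$. A violating string can be guessed event by event, storing one state of the last DFA of Lemma \ref{lem2}. Savitch's theorem gives membership in PSPACE.

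For hardness, let $H_1,\dots,H_m$ be DFAs over $\Omega$. Deciding whether $\bigcap_iL_m(H_i)=\emptyset$ is PSPACE-complete \cite{Koz}. Let $\cN$ be an NFA for $\bigcup_iL_m(H_i)\#^i$, and add the tail $(\#\lambda)^m$ to $G[\cN]$. Put $K_r=K_{\{1\}}$ and $K_a=K_{\rm tail}$. Then $R_\lambda(K_r)=L_m(\cN)$. Hence $K_r^\exists\not\subseteq K_a$ if and only if some $t\in\Omega^*$ satisfies $t\#^i\in L_m(\cN)$ for $i=1,\dots,m$. This says that the intersection is nonempty.

(c) Four of the cases fall under Theorem \ref{thm1} and two under Proposition \ref{prop1}. In each, we need only test whether $\cS_p$ or $\cS_g$ meets the bounds. A violating string can be guessed as in (b), now with states of exponential size. This gives membership in EXPSPACE.

For hardness, take $G[\cN,B]$ with $\cN$ and $B$ from Lemma \ref{lem4}, and let the plant execute $\circ$ on the edges labeled $\{\circ,\bullet\}$. By Lemma \ref{lem3}, $L_r(\cS)=K_{\{1\}}$ means that $E$ contains $L_m(\cN)$ but contains no member of $\cF(B)$. Likewise, $L_a(\cS)=K_{\{2\}}$ means that $E$ is disjoint from $L_m(\cN)$ but meets every member of $\cF(B)$. In either case, such an $E$ exists if and only if no member of $\cF(B)$ is contained in $L_m(\cN)$. As EXPSPACE is closed under complement, (exact, none) and (none, exact) are hard. Each of the other four cases includes one of these two.

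Finally, $K_{\{1\}}$ and $K_{\{2\}}$ can be left only by $\lambda$, so they are CA-S-controllable and CA-controllable. By Corollary \ref{cor1}(b) and the theorem of \cite{ZSL} recalled in Section I, both observability properties are EXPSPACE-hard. Neither property depends on $\Sigma_c$ or $\Sigma_c^a$. Setting $\Sigma_c=\Sigma$ and $\Sigma_c^a=\emptyset$ makes each equivalent to the corresponding existence problem, so both are in EXPSPACE.
\epf

\section{Undecidability of the Remaining Cases}

Example \ref{ex1} expressed a finite coloring problem. We now show that the remaining eleven cases can express infinite computations. Recall from \cite{Rog} that $\Pi^0_1$ is the class of complements of recursively enumerable sets. A set is in $\Sigma^1_1$ if it is defined by an existential quantifier over sets of integers followed by an arithmetical formula. By Kleene's normal form, every such set can be written as
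\begin{equation}\label{kleene}
\{e:(\exists f:\mathbb N\to\mathbb N)(\forall k)\ \Psi(e,\langle f(0),\dots,f(k-1)\rangle)\}
\end{equation}
with $\Psi$ decidable. A $\Sigma^1_1$-complete set is not arithmetical.

A {\em guessing machine} is a deterministic one-tape Turing machine with an additional instruction that inserts an arbitrary number of $1$s at the head. Let $\Gamma$ be its tape alphabet and $Z$ its state set. Its configurations form the language
$$C={\vdash}\,\Gamma^*Z\,\Gamma^*{\dashv},$$
where the head scans the letter after the state. Each $c\in C$ factors uniquely as $c=x\ell y$, where the {\em window} $\ell=dza$ consists of the state $z$ and its two neighbors. The successors of $c$ are
$$\mathrm{Succ}(c)=x\,\rho(\ell)\,y\subseteq C.$$
Here $\rho(\ell)$ is empty if the machine halts, is a single string for an ordinary step, and is $dz'1^*a$ for a guess. Extending the tape at an end marker counts as an ordinary step.

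It is $\Sigma^1_1$-hard to decide whether a guessing machine has an infinite run from a given configuration $c_0$. Indeed, for the set (\ref{kleene}), let the machine start with $e$ and the empty sequence. It repeatedly tests $\Psi$, halts if the test fails, and otherwise guesses the next term in unary. It has an infinite run exactly when $e$ is in the set. For machines without guesses, the question is the nonhalting problem, which is $\Pi^0_1$-hard.

Fix a machine and $c_0$. Let $\Omega$ consist of the letters used in configurations, a new letter $\bot$, and a new letter $[\ell]$ for each window $\ell$. For $c=x\ell y$, put $\bar c=x[\ell]y$ and $c^\bot=x\bot y$. The map $c\mapsto\bar c$ is injective, and no $\bar c$ is a configuration. Define
\begin{align*}
\cF_1&=\big\{\{c_0,\bot\}\big\}\cup\big\{\{\bar c,c^\bot\}\cup\mathrm{Succ}(c):c\in C\big\},\\
\cF_2&=\big\{\{c,\bar c\}:c\in C\big\},\\
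\cF_3&=\big\{\{t\}:t\in\Omega^*\bot\Omega^*\big\}.
\end{align*}
The string $\bar c$ will act as the negation of $c$. We place the bar at the window so that the sets above are concatenations:
\begin{align*}
\{\bar c,c^\bot\}\cup\mathrm{Succ}(c)&=x\,(\{[\ell],\bot\}\cup\rho(\ell))\,y,\\
\{c,\bar c\}&=x\,\{\ell,[\ell]\}\,y.
\end{align*}

Each $\cF_i$ is therefore the family of a pattern automaton $B_i$. For $B_1$ and $B_2$, take vertices $v_0,\dots,v_3$, with $v_0$ initial and $v_3$ marked. Put an edge labeled $\vdash$ from $v_0$ to $v_1$, an edge labeled $\dashv$ from $v_2$ to $v_3$, and a loop for each letter of $\Gamma$ at $v_1$ and at $v_2$. For each window $\ell=dza$, add an edge labeled by the corresponding middle factor above. It starts at $v_0$ if $d$ is $\vdash$, and at $v_1$ otherwise. It ends at $v_3$ if $a$ is $\dashv$, and at $v_2$ otherwise. In $B_1$, also add an edge labeled $\{c_0,\bot\}$ from $v_0$ to $v_3$. For $B_3$, take an NFA for $\Omega^*\bot\Omega^*$.

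\begin{lemma}\label{lem5}
(a) If a set $E$ meets every member of $\cF_1$ and contains no member of $\cF_2\cup\cF_3$, then the machine has an infinite run from $c_0$.

(b) Let $Y$ be the set of configurations on an infinite run from $c_0$, and let
$$E_Y=Y\cup\{\bar c:c\in C-Y\}.$$
Then $E_Y$ meets every member of $\cF_1\cup\cF_2$, contains none of them, and is disjoint from every member of $\cF_3$.
\end{lemma}

\pf
(a) By the condition on $\cF_3$, no string of $E$ contains $\bot$. Hence $c_0\in E$. Let $c\in E\cap C$. The condition on $\cF_2$ gives $\bar c\notin E$. Since also $c^\bot\notin E$, the condition on $\cF_1$ gives a successor of $c$ in $E$. Repeating this step yields an infinite run.

(b) The set $E_Y$ contains exactly one of $c$ and $\bar c$ for each $c\in C$, which settles $\cF_2$. None of its strings contains $\bot$. So it is disjoint from the members of $\cF_3$ and contains no member of $\cF_1$. Finally, $E_Y$ contains $c_0$, a successor of each $c\in Y$, and $\bar c$ for each $c\in C-Y$. Thus it meets every member of $\cF_1$.
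\epf

\begin{theorem}\label{thm4}
Consider any of the eleven cases marked $\Sigma^1_1$ in Table \ref{tab}, with bounds given by DFAs. One of them is the problem of achieving $L_r(\cS)=K_r$ and $L_a(\cS)=K_a$.

(a) For regular attack languages, solvability is $\Sigma^1_1$-complete.

(b) For finite attack languages, solvability is $\Pi^0_1$-complete.

(c) The existence of a finite-state solution is undecidable, even for finite attack languages.

Hardness holds with one controllable event and $\Sigma_c^a=\emptyset$, for plants in which at most one reading along each string can be altered.
\end{theorem}

\pf
{\em Membership.} A supervisor can be coded by a set of integers. By (\ref{small}) and (\ref{large}), the four inclusions are arithmetical in this set, so solvability is in $\Sigma^1_1$.

If all attack languages are finite, each $\Phi(s)$ is finite and computable. The statement that a given string violates none of the inclusions is then a computable propositional formula in the variables ``$t\in E_\sigma(\cS)$''. By propositional compactness, a solution exists if and only if, for every $k$, the formulas for strings of length at most $k$ are jointly satisfiable. This is a $\Pi^0_1$ condition.

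{\em Hardness.} We give two reductions from the existence of an infinite run. As before, $E=E_\lambda(\cS)$.

{\em Case 1: $L_r$ has an upper bound and $L_a$ has a lower bound.} This covers nine entries of the table. Take $G[B_1,B_2,B_3]$. Let every bound present on $L_r$ be $K_\emptyset$, and every bound present on $L_a$ be $K_{\{1,2\}}$. If there is an infinite run, then by Lemmas \ref{lem3} and \ref{lem5}(b), the choice $E=E_Y$ gives
$$L_r(\cS)=K_\emptyset,\qquad L_a(\cS)=K_{\{1,2\}}.$$
This solves all nine problems. Conversely, a solution of any of them satisfies $L_r(\cS)\subseteq K_\emptyset$ and $K_{\{1,2\}}\subseteq L_a(\cS)$. By Lemma \ref{lem3}, the hypothesis of Lemma \ref{lem5}(a) holds, so there is an infinite run.

{\em Case 2: the entries (none, both) and (lower, both).} Let $B_4$ be a pattern automaton with family $\{F\#:F\in\cF_2\cup\cF_3\}$. It is obtained from $B_2$ and $B_3$ by the usual constructions for union and concatenation. Add the tail $\lambda\#\lambda$ to $G[B_1,B_4]$. Put $M_a=L(G[B_1,B_4])$ and $K_a=K_{\rm tail}$, and make the bounds on $L_r$ trivial. By Lemma \ref{lem3} and (\ref{large}), $\cS$ is a solution if and only if
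\begin{enumerate}
\item $E$ meets every member of $\cF_1$;
\item $E$ meets $F\#$ for every $F\in\cF_2\cup\cF_3$;
\item no $t\in\Omega^*$ has both $t\in E$ and $t\#\in E$.
\end{enumerate}
Conditions 2) and 3) imply that $E$ contains no member of $\cF_2\cup\cF_3$. Hence a solution yields an infinite run by Lemma \ref{lem5}(a). Conversely, given an infinite run, Lemma \ref{lem5}(b) shows that
\begin{equation}\label{Etail}
E=E_Y\cup(\Omega^*-E_Y)\#
\end{equation}
satisfies all three conditions.

In both cases, a path uses at most one edge whose label is not a single letter. For a machine without guesses, all labels are finite. This proves (a) and (b).

For (c), take a deterministic Turing machine with an accepting and a rejecting halting state, and make each accepting configuration its own successor. If the machine accepts, it now has an infinite run with $Y$ finite. Since $\{\bar c:c\in C\}$ is regular, so are $E_Y$ and the set (\ref{Etail}), and a finite-state solution exists. If the machine rejects, there is no solution at all. A decision procedure for (c) would thus separate the machines that accept from those that reject. These two sets are recursively inseparable \cite{Rog}.
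\epf

\begin{corollary}
Consider any of these eleven cases with regular attack languages. No fixed formula built from decidable predicates of the instance by quantifying over strings and events characterizes solvability. Moreover, some solvable instance has no computable solution.
\end{corollary}

\pf
The instances satisfying such a formula form an arithmetical set. So do the instances for which some program computes a solution. By Theorem \ref{thm4}(a), the solvable instances do not.
\epf

The conditions of \cite{ZSL,WSL,LWCY} and condition (\ref{cond}) are all formulas of this kind. In this sense, Theorem \ref{thm1} cannot be extended to the fourth bound.

\section{Conclusion}

We have studied supervisory control in the ALTER model with closed bounds on both the small and the large language. (1) One existence condition covers the small-language problem, the deterministic problem, and the range problem. For regular attack languages and bounds given by DFAs, we have also shown the following. (2) The infimal CA-S-controllable and CA-S-observable superlanguage is the small hull, and its worst-case state complexity is doubly exponential. (3) The range problem is PSPACE-complete, whereas prescribing either language exactly is EXPSPACE-complete. (4) Prescribing both languages is undecidable, even for finite attack languages and finite-state supervisors.

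Two questions are left for future work. One is nonblocking control when the small and large languages differ. The other is to find useful classes of attack languages for which the cases of Theorem \ref{thm4} become decidable.

\end{document}
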